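# Total Sensitivity Governs the Memory of Order-Invariant Key-Value Cache Merging on Every Key Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A merged slot in a key-value (KV) cache is *order invariant* if its contents do not depend on the order in which its tokens arrived. Recent work builds such slots from low-order moments, but does not determine how large a slot must be to answer every query accurately. We determine this for each individual set of $m$ keys, up to logarithmic factors, at value error $\varepsilon=1/(80\sqrt R)$ for any positive integer $R$ up to the value dimension. Let $\tau_i$ be the largest attention weight that an admissible query can put on token $i$, and let $S_R=\sum_i\min\{1,R\tau_i\}$. Consider any order-invariant scheme, possibly randomized and with an arbitrary read-out, that is accurate on caches built from the given keys, repetitions allowed. We prove that when these keys carry random values, its state has entropy $\Omega(S_R/\log 2m)$. A sampling scheme that retains the keys attains this entropy up to logarithmic factors. A second scheme also discards keys. It keeps $O(dS_R\log 2m)$ tokens in expectation in key dimension $d$, and it is unbiased for both score and value at every query, with no bound on the query norm. The lower bound is a price of order invariance itself. On some clusters every accurate order-invariant scheme needs $\Omega(\sqrt m/\log m)$ bits, while an order-dependent one ends with $O(\log m)$.

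## 1 Introduction

Cache merging replaces a cluster of tokens by a summary that stands in for them at all later queries. Anonymous (2027) describe the task in probabilistic terms. The score of a cluster is a cumulant generating function, its value is a tilted mean, and a merged slot is a surrogate for the distribution behind both. Their surrogates are computed from additive statistics, so a slot can grow online without depending on the merge order. The two-atom surrogates are exact for two aligned keys. For larger clusters the error bounds grow with the query, and the value correction for non-aligned keys is too large to store.

One could try to do better with more moments, more atoms, random features or learned statistics. This paper asks how far any such attempt can go: *for a given cluster, how much memory does an accurate order-invariant slot need?*

Existing lower bounds exhibit hard caches, and so do not answer this question for a given one. Nor is the answer the size of the cluster's best summary. A cluster can be described accurately by one atom and still be expensive to merge. The reason is that an order-invariant slot cannot know which of its tokens will later be reinforced by others with the same key, and it may not favor the later ones.

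We show that the cost is set by the sum of the tokens' peak attention weights. This sum is the *total sensitivity* of coreset theory. It is also an exponential moment of the Legendre transform of the cluster's cumulant generating function. Our contributions are as follows.

- **A lower bound on every key set.** At error $1/(80\sqrt R)$, with $R$ at most the value dimension, every order-invariant scheme has state entropy $\Omega(S_R/\log(2m/S_R))$ on the given keys with random values (Thm. 3.3). The scheme may be nonlinear, randomized and designed for those keys, provided it stays accurate when they are repeated. The bound is tight up to logarithmic factors (Prop. 3.4).
- **One surrogate for all clusters.** The upper envelope of Gumbel-perturbed logits is order invariant and gives unbiased scores and values for arbitrary keys and queries (Thm. 3.8). In the same range of accuracy, its expected token count is within a factor $O(d\log^2 2m)$ of the entropy of every competing order-invariant scheme, on every key set (Cor. 3.9).
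- **The price of order invariance.** We give clusters on which order invariance raises the final state size from $O(\log m)$ to $\Omega(\sqrt m/\log m)$ bits at constant error (Prop. 4.2).

The lower bound is the main result. It rests on two entropy inequalities that hold for every order-invariant streaming algorithm. Proofs are deferred to the appendix.

## 2 Related Work

**Merging with corrections.** KeepKV (Tian et al., 2026) corrects a merged logit by a token count. Anonymous (2027) place that correction in a family of surrogates with order-invariant statistics. We take the problem, and the cumulant generating function view of it, from their paper.

**Space bounds for attention.** Following Haris & Onak (2025) and Kochetkova et al. (2025), the worst case under a norm bound is now nearly settled. For centered keys of norm at most one and queries of norm at most $\rho$, Liberty et al. (2026) construct coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ and prove a nearly matching lower bound. Chen et al. (2026a) give nearly tight streaming bounds. Chen et al. (2026b) use sensitivity sampling to obtain nearly tight worst-case bounds for weighted subsets under bounded key-query similarity. Haverbeck et al. (2026) derive minimax rates for atomic summaries. The lower bounds in these works hold on specially constructed caches. Ours assumes order invariance, and in return holds on every key set and for every form of summary.

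**Sensitivity and coordinated sampling.** Total sensitivity (Langberg & Schulman, 2010) is the standard upper bound on sample size, and coincides here with the normalizing sum of Shtarkov (1987). The closest earlier work is Cohen (2015). She studies mergeable unions of coordinated samples, and shows that inclusion probabilities of order $\min\{1,R\tau_i\}$ are necessary for *sampling* schemes that must estimate the weight of every subset, including each single item. We require only the attention output and allow any order-invariant state. Esfandiari et al. (2024) make sensitivity sampling mergeable for $\ell_p$ problems.

Our envelope is a union of coordinated samples in Cohen's sense. Its read-out is the Gumbel-max identity (Hazan & Jaakkola, 2012), which Haris (2025) applied to attention. Its size analysis uses the double sampling argument for $\varepsilon$-nets (Haussler & Welzl, 1987).

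**Order-invariant sketches.** Ganguly (2008) and Li et al. (2014) relate streaming algorithms with deletions to linear sketches, and Kallaugher & Price (2020) show limits of this relation. We have no deletions, and states need not form a group. Pettie & Wang (2021) also measure mergeable sketches by entropy. Our Lemma 3.5 is in the spirit of entropy inequalities for independent sums (Madiman, 2008) and of the correlation gap (Agrawal et al., 2010).

## 3 Order-Invariant Merging and Peak Attention

A cluster has keys $K=(k_1,\dots,k_m)$ in $\mathbb R^d$ and values $v_1,\dots,v_m\in\mathbb R^{d_v}$ of norm at most one. It may be the whole cache of a head. We absorb the factor $1/\sqrt d$ into the query, and let queries range over a fixed nonempty closed set $Q\subseteq\mathbb R^d$. The choice $Q=\mathbb R^d$ is allowed. The exact score, weights and value are

$$s^\star(q)=\ln\sum_i e^{q^Tk_i},\qquad a_i(q)=e^{q^Tk_i-s^\star(q)},\qquad v^\star(q)=\sum_i a_i(q)v_i. \tag{1}$$

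For a positive integer $R$, define the peak attention of each token and its sums,

$$\tau_i=\sup_{q\in Q}a_i(q),\qquad S=\sum_i\tau_i,\qquad S_R=\sum_i\min\{1,R\tau_i\}. \tag{2}$$

Then $1\le S=S_1\le S_R\le m$.

These sums depend on the key distribution through its Legendre transform. Let $\mathbf E_K$ average over the keys, let $\Lambda(q)=\ln\mathbf E_K[e^{q^Tk}]$, and let $\Lambda^*(k)=\sup_{q\in Q}\{q^Tk-\Lambda(q)\}$. Then $\tau_i=e^{\Lambda^*(k_i)}/m$, so

$$S=\mathbf E_K\big[e^{\Lambda^*(k)}\big].$$

Below, $\log$ is base two, entropies are in bits, and $c,C,C_0$ are positive absolute constants.

**Definition 3.1 (Order-Invariant Scheme):** A scheme draws a random seed $\omega$. It gives each token an independent random tag, drawn from a fixed distribution on a countable set. For each seed it has a state $\sigma(A)$ for every finite *multiset* $A$ of tagged tokens. The state $\sigma(A+x)$ after inserting a tagged token $x$ must be a function of $\omega$, $\sigma(A)$ and $x$. The read-out $v(q)$ is any function of $\omega$, the state and $q$.

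This covers power sums, histograms, random features, linear sketches and priority samples, with any read-out. It does not even require that two slots can be merged. The only consequence we use is

$$\sigma(A)=\sigma(A')\quad\Longrightarrow\quad\sigma(A+B)=\sigma(A'+B)\quad\text{for every multiset }B. \tag{3}$$

**Definition 3.2 (Accuracy and Cost):** Let $R\le d_v$ and $\varepsilon_R=1/(80\sqrt R)$. A scheme is *$R$-accurate for $K$* if

$$\Pr\big[\|v(q)-v^\star(q)\|\le\varepsilon_R\big]\ge 2/3$$

for each $q\in Q$ and each cache of at most $C_0Rm$ tokens whose keys come from $K$, repetitions allowed. The probability is over the seed and tags. The scheme's *cost on $K$* is $b=H(\sigma(X)\mid\omega)$. Here $X$ has exactly the keys $K$, with independent tags and independent values uniform on $\{\pm e_1,\dots,\pm e_R\}$.

Any prefix-free encoding of the state has expected length at least $b$. The cost charges nothing for the seed or for information about the keys, which only strengthens a lower bound.

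### 3.1 The Cost of a Cluster

**Theorem 3.3 (Lower Bound on Every Key Set):** For every $K$, $Q$ and $R\le d_v$, every order-invariant scheme that is $R$-accurate for $K$ has cost

$$b\ \ge\ c\,\frac{S_R}{\log(2m/S_R)}.$$

**Proposition 3.4 (Tightness):** For every $Q$ and $R\le d_v$ there is one order-invariant scheme that, for every $K$, is $R$-accurate and has cost at most $C\,S_R\log(2Rm/S_R)$.

The scheme in Prop. 3.4 keeps all keys and samples the values. Sec. 3.2 gives a scheme that discards keys too.

No accuracy is promised on the contribution of a token with $\tau_i\ll\varepsilon_R$, so it is not obvious that such a token should cost anything. Take $R=1$ for illustration. We replicate key $i$ about $1/\tau_i$ times, which makes its copies dominate some query. We do so with probability about $\tau_i$, so that the expected mass of the cache only doubles. About $S$ keys become retrievable. The first lemma shows that this at most doubles the expected entropy of the state, as long as the copies carry independent values.

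Let $\mu_i$ be the law of the $i$-th tagged token of $X$.

**Lemma 3.5 (Replication):** Fix the seed. For positive integers $n=(n_1,\dots,n_m)$, let $h(n)$ be the entropy of the state on a cache with $n_i$ independent tokens from each $\mu_i$. Suppose $h(\mathbf 1)<\infty$. There are $J_i\ge0$ with $\sum_iJ_i\le h(\mathbf 1)$ such that, for all $n$,

$$h(n)\le h(\mathbf 1)+\sum_i(n_i-1)J_i.$$

Independent values average out, so this cache still need not be remembered. To plant a message we must bias the values of the copies together. A general algorithm could be cheap on independent values and expensive on biased ones. The second lemma shows that an order-invariant one cannot. Write $\Psi(r,N)=r\log(e+eN/r)$, with $\Psi(0,N)=0$.

**Lemma 3.6 (Reachable States):** Fix the seed and token distributions $\nu_1,\dots,\nu_N$. Let $h<\infty$ be the entropy of the state on one independent token from each. Now draw six independent tokens from each $\nu_j$. Call two of them $x_j^0,x_j^1$, and let $B$ collect the other $4N$ tokens. Then

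$$\mathbf E\,\log\Big|\Big\{\sigma\Big(B+\sum_jx_j^{y_j}\Big):\ y\in\{0,1\}^N\Big\}\Big|\ \le\ \Psi(4h,N).$$

Thus the entropy on a *random* input bounds the number of states reachable by *all* choices between the paired tokens. App. A.4 uses these choices to encode $\Omega(S_R)$ bits that the read-out must reveal.

**Remark 3.7:** The proofs of Thm. 3.3 and Prop. 3.4 never use the exponential form of the weights. They hold with $e^{q^Tk}$ replaced by any positive kernel $\kappa(q,k)$, and so apply to order-invariant sketches for kernel regression in general.

### 3.2 The Gumbel Envelope Surrogate

Give each token $L$ independent standard Gumbel marks $g_{i1},\dots,g_{iL}$. For each $\ell\le L$, consider the upper envelope

$$M_\ell(q)=\max_i\,\{q^Tk_i+g_{i\ell}\}.$$

The slot keeps, for each $\ell$, the tokens that attain $M_\ell(q)$ at some $q\in Q$, with their marks. Let $w_\ell(q)$ be the maximizer, with ties broken by a fixed order on tagged tokens. With $\gamma_E$ denoting Euler's constant, the read-out is

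$$s(q)=\frac1L\sum_\ell M_\ell(q)-\gamma_E,\qquad v(q)=\frac1L\sum_\ell v_{w_\ell(q)}. \tag{4}$$

To merge two slots, take their union and prune it by the same rule. If $Q$ is a polyhedron, including $\mathbb R^d$, each pruning test is a linear feasibility problem. We use real marks here and round them in Remark A.2. Let $d_K\le d$ be the affine dimension of the keys, or $1$ if they all coincide.

**Theorem 3.8 (Envelope Guarantees):** For all $K$, $Q$ and $L\ge1$, and all values of norm at most one:

1. The slot depends only on the multiset of marked tokens, whatever the sequence of merges.
2. For every $q\in Q$, both read-outs are unbiased, with $\operatorname{Var}s(q)=\pi^2/(6L)$ and $\mathbf E\|v(q)-v^\star(q)\|^2\le1/L$.
3. The expected number of distinct tokens kept is at most $C\,d_K\log(2S)\,S_L$.
4. With $\delta=\sqrt{d_K\log(2Ld_KS)/L}$, the errors over all queries at once satisfy
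$$\mathbf E\sup_{q\in Q}\|v(q)-v^\star(q)\|\le C\delta,\qquad \mathbf E\sup_{q\in Q}|s(q)-s^\star(q)|\le C\delta\log(2d_KS).$$

These bounds depend on the cluster only through $d_K$ and the peak weights. Neither key alignment nor a query norm enters.

**Corollary 3.9 (Optimality on Every Key Set):** Let $R\le d_v$ and $L=19200R$. For every $K$ the envelope is $R$-accurate. It keeps at most $C\,d_K\log^2(2m)\,b$ tokens in expectation, where $b$ is the cost on $K$ of any order-invariant scheme that is $R$-accurate for $K$.

*Proof.* Accuracy follows from part 2 and Markov's inequality. For the size, combine part 3, $S_L\le19200\,S_R$ and Thm. 3.3. □

Each kept token occupies $d+d_v$ numbers and at most $L$ marks. So in this range of accuracy, no order-invariant surrogate beats the envelope on any key set by more than a factor polynomial in $d$, $d_v$, $\log m$ and the word length.

## 4 Examples and Consequences

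**Proposition 4.1 (Evaluating the Cost):**

1. If $q^T(k_i-\mathbf E_K[k])\le\rho$ for all $i$ and $q\in Q$, then $S\le e^\rho$.
2. If $k_i=r_iu+\xi_i$ for a common vector $u$, and $|q^T\xi_i|\le\eta$ for all $i$ and $q\in Q$, then $S\le2e^{2\eta}(1+\ln m)$.
3. If $Q=\mathbb R^d$ and the keys are distinct vertices of their convex hull, then $S=m$.

Case 1 recovers the known worst-case exponential, although Liberty et al. (2026) have better dependence on $d$ and $\varepsilon$ without order invariance. Case 2 is the nearly aligned setting of Anonymous (2027). The cost is logarithmic in $m$ however large the logits along $u$ become. In case 3, Thm. 3.3 gives $\Omega(m)$ bits.

The next example shows that the cost can far exceed the size of the best summary.

**Proposition 4.2 (The Price of Order Invariance):** Let $Q=[-1,1]^d$ and $R=1$. Let $K$ consist of the $2^d$ keys $\{\pm1\}^d$ and $\lceil160(2\cosh1)^d\rceil$ zero keys. Every order-invariant scheme that is $1$-accurate for $K$ has cost at least $c\sqrt m/\log m$. Yet a deterministic order-dependent scheme has error at most $1/80$ on all caches, and holds a single atom of entropy at most $\log(m+1)$ after reading $K$.

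Finally, the randomness of the envelope cannot be removed when queries and cache lengths are unbounded.

**Proposition 4.3 (Deterministic Schemes):** Let $Q=\mathbb R^d$ and let the keys be distinct. Suppose an order-invariant scheme without seed or tags has error at most $1/2$ on caches of every length with keys from $K$. Then its state on $K$ determines all $m$ values in $\{\pm1\}$.

This holds even for aligned keys, where the envelope keeps only $O(L\log m\log\log m)$ tokens in expectation for $m\ge4$.

## 5 Discussion and Conclusion

The cumulant generating function of a cluster says what a merged slot must compute. We have shown that its Legendre transform says what an order-invariant slot must store. At the accuracies covered here, richer statistics and cleverer read-outs can improve on coordinated sampling only by polynomial factors in the dimensions and logarithms. Larger savings require a smaller query set, dependence on arrival order, or a restriction on the inputs that excludes our test caches.

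### 5.1 Limitations

**Accuracy range.** The characterization covers errors from $1/80$ down to $1/(80\sqrt{d_v})$. For smaller errors the lower bound with $R=d_v$ still applies, but we have no matching upper bound.

**Model.** The lower bound uses random values and requires accuracy when keys repeat. It does not cover schemes whose state reads the arrival index. It also does not cover an order-dependent clustering step placed in front of the slots, such as that of Anonymous (2027).

**Constants and time.** We have not optimized constants and report no experiments. Pruning by linear programming takes polynomial time, but we do not claim that it is practical.

## A Derivations and Proofs

### A.1 Notation and Standard Facts

We write $[N]=\{1,\dots,N\}$, use $+$ for multiset union, and write $H_2$ for binary entropy. The function $\Psi$ is nondecreasing in each argument. It is jointly concave, being the perspective of $x\mapsto\log(e+ex)$.

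Besides basic information theory we use the following facts. For the probabilistic ones see Boucheron et al. (2013).

- **Sauer–Shelah** (Sauer, 1972). A family in $\{0,1\}^N$ that shatters no set of size above $r\le N$ has at most $\sum_{j\le r}\binom Nj\le2^{\Psi(r,N)}$ members.
- **Hyperplanes.** Halfspaces in $\mathbb R^D$ have VC dimension $D+1$. Any $n$ affine functions on $\mathbb R^D$ realize at most $(2n+1)^D$ sign patterns, zeros included.
- **Harris.** An increasing and a decreasing event in independent real variables are nonpositively correlated.
- **Symmetrization.** For i.i.d. processes $Z_\ell(q)$ and independent uniform signs $\zeta_\ell$, $\mathbf E\sup_q\|\sum_\ell(Z_\ell-\mathbf EZ_\ell)\|\le2\,\mathbf E\sup_q\|\sum_\ell\zeta_\ell Z_\ell\|$.
- **Maxima.** The maximum of $P$ centered sub-Gaussian variables with variance proxy $\nu$ has mean at most $\sqrt{2\nu\ln P}$.

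### A.2 Proof of Lemma 3.5

Let $X=(x_1,\dots,x_m)$ with independent $x_i\sim\mu_i$, and put $J_i=I(x_i;\sigma(X))$. Independence gives $\sum_iJ_i\le I(X;\sigma(X))=h(\mathbf 1)$.

Let $Y=(z_1,z_2,\dots)$ list the additional tokens, $n_i-1$ from each $\mu_i$. Then

$$h(n)=H(\sigma(X+Y)\mid Y)+I(Y;\sigma(X+Y)).$$

By Eqn. 3, $\sigma(X+Y)$ is a function of $\sigma(X)$ and $Y$. So the first term is at most $h(\mathbf 1)$. By the chain rule, the second is at most $\sum_jI(z_j;\sigma(X+Y),z_{<j})$.

Suppose $z_j\sim\mu_i$. Let $X'$ be $X$ with $x_i$ replaced by $z_j$. Let $Z$ consist of $x_i$ and all additional tokens other than $z_j$. Then $X+Y=X'+Z$ as multisets, so $(\sigma(X+Y),z_{<j})$ is a function of $(\sigma(X'),Z)$. Since $Z$ is independent of $X'$, the $j$-th term is at most $I(z_j;\sigma(X'))=J_i$. Summing over $j$ proves the lemma. □

### A.3 Proof of Lemma 3.6

Call $D\subseteq[N]$ *free* if the map $y_D\mapsto\sigma(B+\sum_{j\in D}x_j^{y_j})$ is injective on $\{0,1\}^D$. Let $r$ be the largest size of a free set.

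**Step 1: the number of states is at most $2^{\Psi(r,N)}$.** For each reachable state choose the lexicographically first $y$ that produces it. Suppose $D$ is not free. Then two patterns $u<u'$ on $D$ give the same state. By Eqn. 3, replacing $u'$ by $u$ inside any $y$ preserves its state and makes it lexicographically smaller. So no chosen $y$ restricts to $u'$, and $D$ is not shattered. The Sauer–Shelah lemma gives the claim.

By concavity of $\Psi$, it remains to prove $\mathbf Er\le4h$.

**Step 2: an interpolation.** Let $B_j$ be the four tokens of $B$ drawn from $\nu_j$. For $0\le t\le N$, call $D$ *$t$-free* if, for every choice of $(y_j)_{j\in[t]\setminus D}$, the map

$$y_D\mapsto\sigma\Big(\sum_{j>t}B_j+\sum_{j\in D\cup[t]}x_j^{y_j}\Big)$$

is injective. The empty set is always $t$-free. Put

$$F_t=\max\big\{|D\cap[t]|+\tfrac14|D\setminus[t]|\ :\ D\text{ is }t\text{-free}\big\}.$$

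Then $F_0=r/4$.

At the other end, $\mathbf EF_N\le h$. Indeed, condition on all pairs $(x_j^0,x_j^1)$, fix a largest $N$-free set $D$, and draw $y$ uniformly. Given also the coordinates of $y$ outside $D$, the state $\sigma(\sum_jx_j^{y_j})$ has entropy $|D|=F_N$. Unconditionally this state has entropy $h$, and conditioning cannot increase entropy.

**Step 3: $\mathbf EF_{t-1}\le\mathbf EF_t$.** Condition on all tokens at positions other than $t$. For $D\subseteq[N]\setminus\{t\}$, put $\mathrm{wt}(D)=|D\cap[t-1]|+\frac14|D\setminus[t]|$. Say that $D$ *survives* a multiset $A$ if, for every choice of $(y_j)_{j\in[t-1]\setminus D}$, the map

$$y_D\mapsto\sigma\Big(A+\sum_{j>t}B_j+\sum_{j\in D\cup[t-1]}x_j^{y_j}\Big)$$

is injective. By Eqn. 3, a set that survives $A$ survives every sub-multiset of $A$.

For a pair of tokens, consider the largest weight of a set that survives each of the two separately. Call it $\alpha$ for the pair $(x_t^0,x_t^1)$. Split $B_t$ into two pairs, and call it $\alpha'$ and $\alpha''$ for these. The variables $\alpha,\alpha',\alpha''$ are i.i.d. Put $\gamma=\min\{\alpha',\alpha''\}$.

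Let $\beta$ be the largest weight of a set $D\not\ni t$ such that $D\cup\{t\}$ is $t$-free, or $-\infty$ if there is none. By definition,

$$F_t=\max\{\alpha,\ \beta+1\}.$$

Now let $D$ be $(t-1)$-free. There are two cases.

- If $t\notin D$, then $D$ survives $B_t$, so $\mathrm{wt}(D)\le\gamma$.
- If $t\in D$, then $D\setminus\{t\}$ survives $B_t+x_t^0$, so its weight is at most $\gamma$. Removing $B_t$ preserves injectivity by Eqn. 3. So $D$ is also $t$-free, and $\mathrm{wt}(D\setminus\{t\})\le\beta$.

Hence

$$F_{t-1}\le\max\{\gamma,\ \min\{\gamma,\beta\}+\tfrac14\}\le\gamma+\tfrac14\,\mathbf 1\{\beta>\gamma-\tfrac14\}.$$

Suppose $\beta>\gamma-\frac14$. If $\beta\ge\alpha-\frac34$, then $F_t-\alpha\ge\frac14$. Otherwise $\gamma<\alpha-\frac12$. Since $F_t\ge\alpha$ always, we obtain

$$F_{t-1}\le\gamma+(F_t-\alpha)+\tfrac14\,\mathbf 1\{\gamma<\alpha-\tfrac12\}. \tag{5}$$

Let $\Delta=\mathbf E(\alpha-\alpha')_+$. Then $\mathbf E\gamma=\mathbf E\alpha-\Delta$. By a union bound and Markov's inequality,

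$$\Pr[\gamma<\alpha-\tfrac12]\le2\Pr[\alpha-\alpha'>\tfrac12]\le4\Delta.$$

Taking expectations in Eqn. 5 gives $\mathbf EF_{t-1}\le\mathbf EF_t$. Therefore $\mathbf Er=4\,\mathbf EF_0\le4\,\mathbf EF_N\le4h$. □

### A.4 Proof of Theorem 3.3

Assume $b<\infty$. Fix an absolute constant $A\ge1$ with

$$\frac1{\sqrt{5A}}+\frac8A\le\frac1{24\cdot80},$$

and set $C_0=120(2A+3)$.

**Step 1: random replication.** Let $p_i=\min\{1,R\tau_i\}$ and $G=\{i:p_i\ge S_R/(2m)\}$. Then $\sum_{i\in G}p_i\ge S_R/2$. For $i\in G$ put $T_i=\lceil AR/p_i\rceil$, so that

$$T_i\ge AR,\qquad T_i\tau_i\ge A,\qquad T_i\le(A+1)R/p_i,\qquad T_i\le(2A+1)Rm.$$

Form a random set $\mathcal I$ by including each $i\in G$ independently with probability $1/T_i$. Let $n_i=T_i$ for $i\in\mathcal I$ and $n_i=1$ otherwise, and let $N=\sum_in_i$. Then

$$\mathbf En_i\le2,\qquad\mathbf EN\le2m,\qquad R\,\mathbf E|\mathcal I|\ge\frac{S_R}{2(A+1)}. \tag{6}$$

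The set $\mathcal I$ is independent of the seed. Applying Lemma 3.5 for each seed and averaging gives $\mathbf Eh(n)\le2b$.

**Step 2: the test cache.** Create $N$ positions, of which $n_i$ have *type* $i$ and distribution $\mu_i$. Draw six tokens per position as in Lemma 3.6. Let $W$ consist of the seed, $\mathcal I$ and all these tokens.

For each $i\in\mathcal I$, draw an independent uniform message $\theta_i\in\{\pm1\}^R$. At a position $j$ of type $i\in\mathcal I$, set $y_j=0$ if the value of $x_j^0$ lies in $\{\theta_{i1}e_1,\dots,\theta_{iR}e_R\}$, and set $y_j=1$ otherwise. At all other positions set $y_j=0$.

The test cache is $B+\sum_jx_j^{y_j}$. It has $5n_i$ tokens of type $i$. Write $\Sigma$ for its state. Given $W$, this is one of the states counted in Lemma 3.6. By that lemma and the concavity of $\Psi$,

$$H(\Sigma\mid W)\le\mathbf E\,\Psi(4h(n),N)\le\Psi(8b,2m). \tag{7}$$

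The choices $y_j$ do not look at tags or at the seed. So, conditionally on $\mathcal I$, the messages and all values, the test cache is a fixed cache with independent tags. The accuracy guarantee applies to it whenever $5N\le C_0Rm$.

**Step 3: attention reveals the messages.** Let $\bar v_l$ be the mean value of the tokens of type $l$ in the test cache. For $l\notin\mathcal I$ this is a function of $W$.

For $l\in\mathcal I$, condition on $\mathcal I$ and the messages. Each chosen token has mean value $\theta_l/(2R)$, each token of $B$ has mean value zero, and the tokens are independent. Thus $\bar v_l$ has mean $\theta_l/(10R)$, and

$$\mathbf E\Big\|\bar v_l-\frac{\theta_l}{10R}\Big\|\le\frac1{\sqrt{5AR}},\qquad\mathbf E\|\bar v_l\|\le\frac1{\sqrt R}. \tag{8}$$

Fix $i\in G$ and condition on $i\in\mathcal I$ for the rest of this step. Choose $q_i\in Q$ with $a_i(q_i)\ge\tau_i/2$, where $a$ denotes the weights in the original cluster. At $q_i$, the exact value of the test cache is $\sum_l\pi_l\bar v_l$, with

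$$\pi_l=\frac{n_la_l(q_i)}{\sum_tn_ta_t(q_i)}.$$

These weights depend only on $\mathcal I$. We have $n_ia_i(q_i)\ge A/2$ and $\mathbf E\sum_{l\ne i}n_la_l(q_i)\le2$. Hence $\mathbf E(1-\pi_i)\le4/A$.

Put $u_i=\sum_{l\in\mathcal I}\pi_l\bar v_l$. Then

$$u_i-\frac{\theta_i}{10R}=\Big(\bar v_i-\frac{\theta_i}{10R}\Big)-(1-\pi_i)\bar v_i+\sum_{l\in\mathcal I\setminus\{i\}}\pi_l\bar v_l.$$

By Eqn. 8, its expected norm is at most $(1/\sqrt{5A}+8/A)/\sqrt R\le\varepsilon_R/24$. So the norm exceeds $\varepsilon_R$ with probability at most $1/24$.

Also $\mathbf E[5N]\le5(2A+3)Rm$, so the test cache is too long with probability at most $1/24$. The probability that it is short enough and the read-out fails is at most $1/3$.

From $\Sigma$ and $W$ we can compute $\hat u_i=v(q_i)-\sum_{l\notin\mathcal I}\pi_l\bar v_l$. By the three bounds above, with probability at least $7/12$,

$$\Big\|\hat u_i-\frac{\theta_i}{10R}\Big\|^2\le(2\varepsilon_R)^2=\frac1{1600R}.$$

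Guess $\theta_i$ by the signs of the first $R$ coordinates of $\hat u_i$. Each wrong sign contributes at least $1/(100R^2)$ to the left side, so on this event at most $R/16$ signs are wrong. The expected fraction of wrong signs is therefore at most $5/12+1/16=23/48<1/2$.

**Step 4: conclusion.** By Fano's inequality and the concavity of $H_2$,

$$H(\theta_i\mid\Sigma,W,\ i\in\mathcal I)\le R\,H_2(23/48).$$

The messages have entropy $R\,\mathbf E|\mathcal I|$ given $W$. Subadditivity of entropy and Eqn. 6 give

$$H(\Sigma\mid W)\ge I\big((\theta_i)_{i\in\mathcal I};\Sigma\mid W\big)\ge\big(1-H_2(23/48)\big)R\,\mathbf E|\mathcal I|\ge c_1S_R$$

for an absolute constant $c_1>0$. With Eqn. 7, this yields $\Psi(8b,2m)\ge c_1S_R$.

Let $\lambda=\log(2m/S_R)\ge1$. If $8b\le\kappa S_R/\lambda$ for some $\kappa\in(0,1]$, then

$$\Psi(8b,2m)\le\frac{\kappa S_R}\lambda\log\frac{2e\,\lambda2^\lambda}\kappa\le\kappa\big(5+\log(1/\kappa)\big)S_R.$$

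For a small enough absolute $\kappa$ this is below $c_1S_R$, a contradiction. Hence $b\ge\kappa S_R/(8\lambda)$. □

### A.5 Proof of Proposition 3.4

Let $R'=19200R$. Give each token a tag $t_i\in\{0,1,\dots\}$ with $\Pr[t_i\ge j]=2^{-j}$. Let $\tilde p_i$ be the smallest power of two that is at least $\min\{1,R'\tau_i\}$, where $\tau_i$ is computed in the current cache. The state holds the multiset of all keys, together with the tagged tokens for which $2^{-t_i}\le\tilde p_i$.

Inserting a token can only decrease the existing $\tau_i$. So a discarded value is never needed again, and the scheme satisfies Def. 3.1.

Token $i$ is kept independently with probability $\tilde p_i$. The read-out $\sum_{i\text{ kept}}a_i(q)v_i/\tilde p_i$ is unbiased, with mean squared error at most

$$\sum_{i:\,\tilde p_i<1}\frac{a_i(q)^2}{R'\tau_i}\le\frac1{R'}=\frac{\varepsilon_R^2}3.$$

Markov's inequality gives $R$-accuracy.

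Given that a token is kept, its tag has entropy $2$ and its value has entropy $\log2R$. Put $P=\sum_i\tilde p_i$, so that $S_R\le P\le38400\,S_R$. The cost is at most

$$\sum_i\big[H_2(\tilde p_i)+\tilde p_i(2+\log2R)\big]\le P\log\frac{em}P+P(2+\log2R)\le C\,S_R\log\frac{2Rm}{S_R}.\qquad\square$$

### A.6 Proof of Theorem 3.8

**Part 1.** Pruning does not change an envelope on $Q$. A token that attains the envelope of a union also attains the envelope of its own part. So pruning the union of two pruned multisets gives the same result as pruning the full union.

**Part 2.** Consider one envelope, and put $E_i=e^{-g_i}$. These are independent standard exponentials. With

$$T(q)=\min_i\frac{E_i}{a_i(q)},$$

we have $M(q)=s^\star(q)-\ln T(q)$. The minimum is a standard exponential, and it is attained at $i$ with probability $a_i(q)$. So $M(q)-s^\star(q)$ is standard Gumbel, with mean $\gamma_E$ and variance $\pi^2/6$. The winning value has mean $v^\star(q)$ and norm at most one. Averaging $L$ independent copies proves part 2.

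The remaining parts use a tail bound for $T^*=\sup_{q\in Q}T(q)$. This supremum is finite, since $T(q)\le\sum_iE_i$.

**Lemma A.1:** For all $t>0$, $\ \Pr[T^*>t]\le2(20S)^{d_K+2}e^{-t/5}$.

*Proof.* The bound is trivial for $t<8$, so let $t\ge8$. By continuity we may replace $Q$ by a countable dense subset. Let $\Pi,\Pi'$ be independent unit-rate Poisson processes on $[m]\times(0,\infty)$. Realize $E_i$ as the first point of $\Pi$ on line $i$.

The region $A_q=\{(i,x):x\le ta_i(q)\}$ has measure $t$. It lies in $U=\{(i,x):x\le t\tau_i\}$, which has measure $tS$. If $T^*>t$, some $A_q$ contains no point of $\Pi$. By Chebyshev's inequality, that region contains at least $t/2$ points of $\Pi'$ with conditional probability at least $1/2$.

Condition on the $n$ points of $\Pi\cup\Pi'$ in $U$. Each belongs to $\Pi'$ independently with probability $1/2$. In the coordinates $(k_i,\ln x)$, the regions $A_q$ are halfspaces of an affine space of dimension at most $d_K+1$. So they cut out at most $\sum_{j\le d_K+2}\binom nj$ subsets of these points. A subset of size at least $t/2$ lies entirely in $\Pi'$ with probability at most $2^{-t/2}$. Since $n$ is Poisson with mean $2tS$,

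$$\Pr[T^*>t]\le2\cdot2^{-t/2}\sum_{j\le d_K+2}\frac{(2tS)^j}{j!}\le2\cdot2^{-t/2}(20S)^{d_K+2}e^{t/10}.$$

Finally, $2^{-t/2}e^{t/10}\le e^{-t/5}$. □

**Part 3.** If token $i$ attains the envelope at $q$, then $E_i=a_i(q)T(q)\le\tau_iT^*$. For use in Remark A.2 we bound the larger event $E_i\le2\tau_iT^*$.

Let $t_0=\lceil5(d_K+2)\ln(20S)\rceil$, so that $\Pr[T^*>t]\le2e^{-(t-t_0)/5}$. The event $\{T^*>t\}$ is increasing in $(E_j)_j$, and $\{E_i\le x\}$ is decreasing, with probability at most $x$. Splitting on the integer interval that contains $T^*$ and applying Harris' inequality,

$$\Pr[E_i\le2\tau_iT^*]\le2\tau_it_0+\sum_{t\ge t_0}2\tau_i(t+1)\Pr[T^*>t]\le C\,d_K\log(2S)\,\tau_i. \tag{9}$$

A union bound over the $L$ envelopes shows that token $i$ is kept with probability at most $C\,d_K\log(2S)\min\{1,L\tau_i\}$. Summing over $i$ proves part 3.

**Part 4.** Let $V$ be the total size of the $L$ envelopes. Let $P$ be the number of distinct tuples $(w_1(q),\dots,w_L(q))$ over $q\in Q$. A tuple is determined by the signs of at most $V^2$ differences of perturbed logits. These are affine in the projection of $q$ onto the span of the key differences. So $P\le(2V^2+1)^{d_K}$. By Eqn. 9 and Jensen's inequality,

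$$\mathbf E\ln P\le C\,d_K\log(2Ld_KS). \tag{10}$$

*Values.* Symmetrize and condition on the marks. For each tuple, $\|\sum_\ell\zeta_\ell v_{w_\ell}\|$ has mean at most $\sqrt L$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $L$. Its maximum over tuples therefore has mean at most $\sqrt L+\sqrt{2L\ln P}$. Dividing by $L$ and using Eqn. 10 gives the value bound.

*Scores.* Put $Z_\ell(q)=M_\ell(q)-s^\star(q)$, and again symmetrize and condition on the marks. For a fixed tuple,

$$Z_\ell(q)=q^T(k_{w_\ell}-k_1)+\big(q^Tk_1-s^\star(q)\big)+g_{w_\ell\ell}.$$

So the vector $Z(q)\in\mathbb R^L$ lies in a subspace of dimension at most $d_K+2$ that depends only on the tuple and the marks. Take a $\frac12$-net of the unit sphere of each such subspace. Their union $\mathcal N$ can be chosen with at most $5^{d_K+2}P$ points, and

$$|\zeta^TZ(q)|\le2\|Z(q)\|\max_{u\in\mathcal N}\zeta^Tu.$$

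The maximum has conditional mean at most $\sqrt{2\ln|\mathcal N|}$.

Next, $\sup_qZ_\ell(q)=\max_i\{g_{i\ell}+\ln\tau_i\}$ is distributed as $\ln S$ plus a standard Gumbel variable. Also $\inf_qZ_\ell(q)$ is distributed as $-\ln T^*$. With Lemma A.1 this gives $\mathbf E\sup_qZ_\ell(q)^2\le C\log^2(2d_KS)$. By Cauchy–Schwarz and Eqn. 10,

$$\mathbf E\sup_q|\zeta^TZ(q)|\le C\sqrt L\,\log(2d_KS)\sqrt{d_K\log(2Ld_KS)}.$$

Dividing by $L$ gives the score bound. □

**Remark A.2 (Discrete Marks):** Round each mark down to a multiple of $\eta\in(0,\ln2]$, and keep all tokens that tie. The scheme then satisfies Def. 3.1, and part 1 is unchanged. A kept token has $E_i\le2\tau_iT^*$, so part 3 still follows from Eqn. 9. The score moves by at most $\eta$.

At a fixed query, the winner is unchanged if it leads by more than $\eta$. This happens with probability

$$\sum_i\frac{a_ie^{-\eta}}{a_ie^{-\eta}+1-a_i}\ge e^{-\eta}.$$

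So the value read-out moves by at most $2\eta$ in expectation.

### A.7 Proofs for Section 4

**Proposition 4.1.** In case 1, Jensen's inequality gives $\sum_je^{q^Tk_j}\ge m\,e^{q^T\mathbf E_K[k]}$, so $\tau_i\le e^\rho/m$.

In case 2, first let $\eta=0$ and sort the $r_i$ increasingly. Then $a_i(q)\le1/i$ if $q^Tu\le0$, and $a_i(q)\le1/(m+1-i)$ otherwise. Summing gives $S\le2(1+\ln m)$. Changing each logit by at most $\eta$ changes each weight by a factor of at most $e^{2\eta}$.

In case 3, scaling a query that exposes the vertex $k_i$ sends $a_i$ to one. □

**Proposition 4.2.** Put $\Gamma=(2\cosh1)^d$. Then $m\le162\,\Gamma$. For every $q\in Q$, the nonzero keys have total unnormalized weight $\prod_j2\cosh q_j\le\Gamma$. At $q=k$, a nonzero key $k$ receives weight at least $e^d/(162\,\Gamma)$. Since $(1+\tanh1)^2>2\cosh1$,

$$S\ge\frac{(2e)^d}{162\,\Gamma}=\frac{(1+\tanh1)^d}{162}\ge\frac{\sqrt\Gamma}{162}\ge c\sqrt m.$$

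Thm. 3.3 gives the lower bound.

The order-dependent scheme stores tokens verbatim, with one exception. If the keys received so far are exactly $K$, it deletes the tokens with nonzero keys, and replaces the others by their count and value sum. In this cache and in every extension of it, the deleted tokens hold at most $1/160$ of the attention. So the value error is at most $1/80$. With values $\pm e_1$, the stored sum takes at most $m+1$ values. □

**Proposition 4.3.** Suppose two different sign assignments give the same state. Write the two caches as $A+U$ and $A+U'$, where $U$ and $U'$ are nonempty and have the same keys but opposite values. Applying Eqn. 3 to replace one copy at a time gives $\sigma(A+tU)=\sigma(A+tU')$ for every integer $t\ge1$.

Choose a vertex of the convex hull of the keys of $U$, and a query that gives it weight at least $0.9$ within $U$. As $t\to\infty$, the exact values of the two caches at this query tend to opposite numbers of magnitude at least $0.8$. For large $t$, no single read-out is within $1/2$ of both. □
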